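# A Short Proof of the Phase Transition in Percolation Graph Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two similar graphs by starting from known seed pairs and repeatedly matching a pair of nodes that has $r$ matched neighboring pairs. Yartseva and Grossglauser showed that, in the correlated random graph model $G(n,p;s)$, it has a sharp phase transition in the number of seeds. Their proof combines an error estimate in two time ranges with the bootstrap percolation theorem of Janson, Łuczak, Turova and Vallier.

We give a short, self-contained proof that uses neither. Errors are excluded by a race that is decided within $2r-1$ rounds, and the whole growth phase after the initial bottleneck is covered by one inequality. The proof applies to correct seeds chosen independently of the graphs, for fixed $r\ge3$, whenever $nps^2\to\infty$ and $p\ll n^{-2/r}$. This contains the original range, in which $r\ge4$ and $p\ll n^{-3/r-\epsilon}/\log n$.

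**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms; G.2.2 [Discrete Mathematics]: Graph Theory

## 1. INTRODUCTION

The same people often appear in several networks under unrelated names. Graph matching tries to recover the correspondence from the links alone. Its success determines both whether such datasets can be merged and whether removing names protects anyone.

In many cases a few corresponding pairs, called seeds, are known in advance. Narayanan and Shmatikov [7] grew large matchings from seeds, and found that the outcome changes abruptly with their number. Yartseva and Grossglauser [10] explained this for a basic algorithm, percolation graph matching (PGM), on correlated Erdős–Rényi graphs. They identified a critical number of seeds $a_c$. Below it the map barely grows, and above it almost every node is matched correctly.

Our contribution is a simpler proof of this theorem, including its percolation part. Two observations account for the simplification.

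The first concerns errors. A wrong pair $(i,j)$ can cause the first error only by collecting $r$ marks no later than $(i,i)$ does. If we disregard the steps at which neither pair is marked, this race lasts at most $2r-1$ rounds. The wrong pair scores in each round with probability at most $p$. The error probability is therefore $O(n^2p^r)$, with no tail estimate and no sum over time.

The second concerns growth. A correct pair certainly has $r$ marks if it received $r$ marks within a single block of steps. This crude bound, with one fixed block length, carries the process from a constant multiple of $a_c$ to almost all of the graph.

As a by-product, the theorem holds for fixed $r\ge3$, $nps^2\to\infty$ and $p\ll n^{-2/r}$, with correct seeds independent of the graphs. The only results we quote are the inequalities of Markov, Chebyshev and Chernoff.

Section 2 compares the argument with earlier proofs. Section 3 describes the algorithm, and Section 4 expresses it through independent random variables. Section 5 states and proves the theorems, and Section 6 concludes. The race is analyzed in the appendix.

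## 2. RELATED WORK

The $G(n,p;s)$ model is due to Pedarsani and Grossglauser [8]. The result we reprove consists of Theorems 2 and 3 of [10], which assume $r\ge4$ and
$$n^{-1}\ll ps^2\ll s^2n^{-3/r-\epsilon}/\log n .$$
The idea of comparing a wrong pair with a competing correct pair comes from that paper. There, time is cut at $n^{-3/r-\epsilon}/(ps)^2$. Before the cut, wrong pairs have too few marks, and after it, correct pairs have enough. Both estimates are summed over pairs and times. They are made conditionally on the absence of earlier errors, and the resulting bias is discussed informally. Our argument needs neither the cut nor the conditioning.

Chiasserini, Garetto and Leonardi [1] use the same cut in their extension to scale-free graphs. Lower thresholds have been studied for variants of the problem. Kazemi, Hassani and Grossglauser [6] reach $r=2$ while allowing $o(n)$ wrong pairs, and Singhal, Cullina and Kiyavash [11] do so with the help of community labels.

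For the size of the map, [10] invokes Theorem 3.1 of Janson, Łuczak, Turova and Vallier [4] on bootstrap percolation in $G(n,p)$. Its proof uses martingale maximal inequalities and treats several time ranges after the bottleneck separately. The closest earlier simplification we know is by Kang and Makai [5]. They use a martingale concentration inequality, then a theorem on the giant component, and then two further rounds of infection. Both papers obtain finer information than is needed here, such as the width of the critical window. Lemmas 3 and 4 below supply everything the matching theorem requires.

Several ingredients are borrowed. Exposing one node at a time and padding with independent variables is the method of [4], which follows Scalia-Tomba [9]. The scale $t_c$ and the limit curve of Lemma 3 are also from [4]. The grid argument in that lemma is the one behind the Glivenko–Cantelli theorem. Deciding a race to $r$ in $2r-1$ rounds is Fermat's solution of the problem of points (see [2]), and amplification by independent blocks is a standard device. What we add is the use of these last two ideas in place of the two longest parts of the known proof.

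## 3. PERCOLATION GRAPH MATCHING ALGORITHM

We consider the basic algorithm of [10]. Its input is:

- two graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ with $|V|=n$;
- a seed set $A_0=\{(i,i):i\in V_0\}$ of size $a_0$;
- an integer threshold $r$.

The common labeling is hidden from the algorithm. A pair $(i,j)$, with $i$ in $G_1$ and $j$ in $G_2$, is *correct* if $i=j$ and *wrong* otherwise.

The map after $t$ steps is $A(t)$. Initially $A(0)=A_0$, and all its pairs are unused. A *candidate* is a pair whose two nodes are both unmatched. Step $t\ge1$ has two parts:

- Choose an unused pair $(i_t,j_t)\in A(t-1)$ at random and declare it used. Give one mark to every candidate $(i,j)$ with $\{i,i_t\}\in E_1$ and $\{j,j_t\}\in E_2$.
- Add the candidates that have reached $r$ marks to the map, resolving at random any conflicts between pairs that share a node.

The algorithm stops when no unused pair remains. One pair is used per step, so the final size of the map is
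$$a^*=\min\{t\ge0:|A(t)|\le t\}. \tag{1}$$

## 4. MODEL

In the $G(n,p;s)$ model, with $p,s\in(0,1]$, each of $G_1$ and $G_2$ independently retains each edge of a common $G(n,p)$ graph with probability $s$. Put $q=ps^2$.

For a two-element subset of $V$, let $\xi$ and $\eta$ indicate its membership in $E_1$ and $E_2$. We call $(\xi,\eta)$ its *status*. Statuses are independent and have a common law $\nu$, under which
$$\mathbb P\{\xi=1\}=\mathbb P\{\eta=1\}=ps,\qquad \mathbb P\{\xi\eta=1\}=q .$$

The set $V_0$ is chosen independently of the graphs, so we may regard it as deterministic. The threshold $r$ is fixed, while $p$, $s$ and $a_0$ may depend on $n$. We write $f\ll g$ for $f=o(g)$, and "w.h.p." for "with probability tending to 1 as $n\to\infty$".

### 4.1 Properties of the Propagation Process

Call step $t$ *clean* if the algorithm performs it and $A(t-1)$ contains no wrong pair. A clean step uses a pair of the form $(u_t,u_t)$.

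We define a vector $(\xi_i(t),\eta_i(t))$ for every $i\in V$ and every $t\ge1$. If step $t$ is clean and $i$ is unmatched when it begins, this vector is the status of $\{i,u_t\}$. In all other cases it is a fresh independent sample from $\nu$. Set
$$M_{i,j}(t)=\sum_{\tau=1}^t\xi_i(\tau)\,\eta_j(\tau),$$
$$b(t)=\bigl|V_0\cup\{i:M_{i,i}(t)\ge r\}\bigr|,\qquad T=\min\{t\ge0:b(t)\le t\}. \tag{2}$$
Finally, let $X$ be the event that
$$M_{i,j}(t)\ge r\quad\text{and}\quad M_{i,i}(t-1)<r\qquad\text{for some } i\ne j \text{ and } t\ge1. \tag{3}$$

**LEMMA 1.**

1. *The vectors $(\xi_i(t),\eta_i(t))$, for $i\in V$ and $t\ge1$, are independent with law $\nu$.*
2. *If $X$ does not occur, then no wrong pair is matched and $a^*=T$.*

PROOF. 1. Reveal statuses only when they are needed. A clean step $t$ needs just those of the sets $\{i,u_t\}$ with $i$ unmatched. Every set examined earlier contains one of $u_1,\dots,u_{t-1}$, and these sets do not. Now condition on all earlier vectors and on the algorithm's random choices so far. These determine whether step $t$ is clean and, if it is, the node $u_t$ and the unmatched nodes. The $n$ vectors of time $t$ are then distinct unexamined statuses or fresh samples, so their conditional law is $\nu^{\otimes n}$.

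2. We show by induction that, up to and including the last step,
$$A(t)=A_0\cup\{(i,i):M_{i,i}(t)\ge r\}.$$
This holds for $t=0$. Suppose it holds for $t-1$ and step $t$ is performed. Then steps $1,\dots,t$ are clean. Each candidate $(i,j)$ of step $t$ satisfies $M_{i,i}(t-1)<r$, and holds exactly $M_{i,j}(t)$ marks after the marking. Since $X$ fails, no wrong candidate reaches $r$ marks. Correct pairs never conflict with each other, so all those that reach $r$ marks are added. This completes the induction. Thus $|A(t)|=b(t)$ while the algorithm runs, and (1) gives $a^*=T$. ∎

By part 1, the counts $M_{i,i}(t)$ are independent $\mathrm{Bi}(t,q)$ variables for each fixed $t$. Writing $\pi(t)=\mathbb P\{\mathrm{Bi}(t,q)\ge r\}$, we obtain
$$b(t)-a_0\sim \mathrm{Bi}\bigl(n-a_0,\pi(t)\bigr). \tag{4}$$

## 5. PERFORMANCE OF PGM

### 5.1 Main Theorems

Throughout this section we assume
$$r\ge3\ \text{is fixed},\qquad nps^2\to\infty,\qquad p\ll n^{-2/r}. \tag{5}$$
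Define
$$t_c=\left(\frac{(r-1)!}{nq^r}\right)^{1/(r-1)},\qquad a_c=\Bigl(1-\frac1r\Bigr)t_c .$$

**THEOREM 1 (SUBCRITICAL REGIME).** *In the model of Section 4, assume (5) and $a_0/a_c\to\alpha\in[0,1)$. Let $\phi(\alpha)$ be the unique solution in $[0,1]$ of $r\phi-\phi^r=(r-1)\alpha$. Then w.h.p. PGM matches no wrong pair, and*
$$a^*=\bigl(\phi(\alpha)+o(1)\bigr)\frac{r}{r-1}\,a_c,\qquad a^*\le\frac r{r-1}\,a_0\le\frac r{r-1}\,a_c .$$

**THEOREM 2 (SUPERCRITICAL REGIME).** *In the model of Section 4, assume (5) and $a_0/a_c\ge\alpha$ for a constant $\alpha>1$. Then w.h.p. PGM matches no wrong pair, and $a^*=n-o(n)$.*

As usual, the two asymptotic formulas mean that $a^*/t_c\to\phi(\alpha)$ and $a^*/n\to1$ in probability.

### 5.2 Proof Sketch

Lemma 2 shows that $X$ is unlikely, so it suffices to find the first time at which $b(t)\le t$. Lemma 3 is a law of large numbers for $b$ on the scale $t_c$. Its limit curve crosses the diagonal when $\alpha<1$ and stays above it when $\alpha>1$. Lemma 4 shows that a process which survives for a large constant multiple of $t_c$ steps continues almost to the end.

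### 5.3 Proofs of Theorems 1 and 2

**LEMMA 2.** $\displaystyle \mathbb P\{X\}\le\binom{2r-1}{r}n^2p^r .$

The proof is the race described in the introduction, and is given in the appendix. Under (5) the bound tends to zero. By Lemma 1, w.h.p. there are no errors and $a^*=T$. It remains to prove the size estimates for $T$.

From $nq^r\le np^r\to0$ we get $t_c\to\infty$. From $nq\to\infty$ we get $(qt_c)^{r-1}=(r-1)!/(nq)\to0$, and hence also $t_c=o(n)$. Since
$$\binom tr q^r(1-q)^t\le\pi(t)\le\binom trq^r,$$
the definition of $t_c$ gives, for all integers $t\ge0$ and every fixed $x\ge0$,
$$n\pi(t)\le\frac tr\Bigl(\frac t{t_c}\Bigr)^{r-1},\qquad \frac{n\pi(\lfloor xt_c\rfloor)}{t_c}\to\frac{x^r}{r}. \tag{6}$$

**LEMMA 3.** *Suppose $a_0/a_c\to\alpha\in[0,\infty)$, and let $g(x)=\bigl((r-1)\alpha+x^r\bigr)/r$. For every fixed $K>0$,*
$$\max_{0\le t\le Kt_c}\ \bigl|\,b(t)/t_c-g(t/t_c)\bigr|\to0\quad\text{in probability.}$$

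PROOF. Fix $x\ge0$. By (4) and (6), the variable $b(\lfloor xt_c\rfloor)/t_c$ has mean $g(x)+o(1)$ and variance $O(1/t_c)$. By Chebyshev's inequality, it tends to $g(x)$ in probability.

Given $\delta>0$, divide $[0,K]$ into finitely many intervals on each of which $g$ increases by at most $\delta$. W.h.p. the error is at most $\delta$ at all their endpoints. Both $b$ and $g$ are nondecreasing, so the error is then at most $2\delta$ everywhere. ∎

**LEMMA 4.** *For every $\delta\in(0,1/2)$ there is a constant $K$ such that, for any number of seeds, w.h.p. $b(t)>t$ for all integers $t$ with $Kt_c\le t\le(1-2\delta)n$.*

PROOF. Choose $K>0$ with $2r/K^{r-1}<\delta$, and put $m=\lfloor Kt_c\rfloor$. For $t\ge m$, the first $t$ steps contain $k=\lfloor t/m\rfloor\ge t/(2m)$ disjoint blocks of length $m$. Fewer than $r$ successes in total means fewer than $r$ in every block. Hence
$$1-\pi(t)\le(1-\pi(m))^k\le\frac1{1+k\pi(m)},$$
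that is, $1/\pi(t)\le1+1/(k\pi(m))$. Multiplying by $t/n$ gives
$$\frac{t}{n\pi(t)}\le\frac tn+\frac{2m}{n\pi(m)} . \tag{7}$$
By (6), the last term tends to $2r/K^{r-1}<\delta$. So, for large $n$, we have $t\le(1-\delta)n\pi(t)$ throughout the stated range.

By (2), $b(t)$ is at least $|\{i\in V:M_{i,i}(t)\ge r\}|$, which has law $\mathrm{Bi}(n,\pi(t))$. Chernoff's inequality [3, Theorem 2.1] states that a binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P\{Y\le(1-\delta)\mu\}\le e^{-\delta^2\mu/2}$. Here $\mu=n\pi(t)\ge t$, so the conclusion fails with probability at most
$$\sum_{t\ge m}e^{-\delta^2t/2}\to0 .\qquad ∎$$

The function $g(x)-x$ decreases strictly on $[0,1]$ and increases afterwards. It is nonnegative at $0$, and its minimum is
$$g(1)-1=(1-1/r)(\alpha-1). \tag{8}$$
The sign of this number separates the two regimes.

PROOF OF THEOREM 1. By (8), $g(x)-x$ has exactly one zero in $[0,1]$, namely $\phi=\phi(\alpha)<1$. It is positive on $[0,\phi)$ and negative on $(\phi,1]$. Fix $\delta\in(0,1-\phi)$. By Lemma 3, w.h.p. $b(t)>t$ for all $0\le t\le(\phi-\delta)t_c$, while $b(t)<t$ at $t=\lfloor(\phi+\delta)t_c\rfloor$. Thus $T/t_c\to\phi$ in probability.

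It remains to show that $T\le\frac r{r-1}a_0$ w.h.p. If $\alpha>0$, then $g(\alpha)<\alpha$, so $\phi<\alpha$. The bound follows because $\frac r{r-1}a_0/t_c\to\alpha$.

If $\alpha=0$, we may assume $a_0\ge1$, since otherwise $T=0$. Take $t=\lfloor\frac r{r-1}a_0\rfloor=o(t_c)$. By (4) and (6), $\mathbb E[b(t)-a_0]=o(a_0)$. Markov's inequality gives $b(t)\le\frac r{r-1}a_0$ w.h.p. As $b(t)$ is an integer, this means $b(t)\le t$, and so $T\le t$. ∎

PROOF OF THEOREM 2. Fix $\delta\in(0,1/2)$ and take $K$ from Lemma 4. In (2), replace $V_0$ by a fixed subset of size $\lceil\alpha a_c\rceil$, keeping the counts $M_{i,i}$ unchanged. This can only decrease $b$. The smaller process is still nondecreasing and satisfies (4) with its own seed count, so Lemma 3 applies to it. Since (8) is positive, w.h.p. $b(t)>t$ for all $t\le Kt_c$.

Lemma 4 extends this to all $t\le(1-2\delta)n$. Hence $T>(1-2\delta)n$ w.h.p. Since $\delta$ was arbitrary and $T\le n$, we get $T/n\to1$ in probability. ∎

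### 5.4 Interpretation of Results

The two density conditions in (5) play different roles. The estimates for $T$ involve only $q$, and need only $n^{-1}\ll q\ll n^{-1/r}$. The condition $p\ll n^{-2/r}$ serves to exclude errors. The bound of Lemma 2 holds for every $n$ and depends on neither $s$ nor $a_0$, because subsampling slows correct and wrong pairs by the same factor $s^2$.

The wider range also lowers the number of seeds that provably suffice. We have $a_c=\Theta\bigl(n(nq)^{-r/(r-1)}\bigr)$. For constant $s$ and $nq=\Theta(\log n)$, the choice $r=3$ gives $a_c=\Theta(n/\log^{3/2}n)$. The smallest threshold covered by [10] is $r=4$, which gives $\Theta(n/\log^{4/3}n)$.

## 6. CONCLUSION

Under (5), the seed threshold of PGM follows from a race between two counters, a law of large numbers on the scale $t_c$, and the block inequality (7). Together they give the subcritical size, the supercritical size and the absence of errors, without appeal to a theorem on bootstrap percolation. Like the theorems of [10], ours concern the basic algorithm with correct seeds. We have not treated the critical case $a_0/a_c\to1$, and we do not claim that the exponent $2/r$ is optimal.

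## APPENDIX

### Proof of Lemma 2

Fix $i\ne j$. Call a time $t$ a *round* if $\xi_i(t)\eta_j(t)=1$ or $\xi_i(t)\eta_i(t)=1$. Call it a *bad round* if $\xi_i(t)\eta_j(t)=1$, whether or not the other equality also holds.

By Lemma 1, different times are independent and identically distributed. A given time is a round with probability at least $ps^2>0$, and a bad round with probability $(ps)^2$. So there are almost surely infinitely many rounds, and successive rounds are bad independently, each with probability at most
$$\frac{(ps)^2}{ps^2}=p .$$

Suppose that $M_{i,j}(t)\ge r$ and $M_{i,i}(t-1)<r$ for some $t$. The $r$-th bad round occurs no later than time $t$. Every round before it that is not bad contributes to $M_{i,i}(t-1)$, so there are at most $r-1$ of these. Therefore some $r$ of the first $2r-1$ rounds are bad, which has probability at most $\binom{2r-1}{r}p^r$. Summing over the fewer than $n^2$ pairs $(i,j)$ proves the lemma. ∎
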